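# Bounding the Sample Cost of Linear Classifier Aggregation in Unsupervised Domain Adaptation by Counting Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to linearly aggregate a sequence of $l$ classifiers under covariate shift, given $n$ labeled source examples, $m$ unlabeled target examples and a known density ratio bounded by $B$. For their method IWA, Dinu et al. (2023) bound the squared target error by twice the optimal error plus a term of order $l^3(1/n+1/m)$, under conditioning assumptions. We drop these assumptions for classifiers with one-hot outputs. The answer then depends on the number $k$ of times a prediction may switch along the sequence.

At fixed confidence, we bound the minimax excess risk from above and below by expressions of order $\min\{1,\,Bl/n+\Lambda/(m+n/B)\}$. The exact order of $\Lambda$ is $l$ for one switch and $l^3$ for two switches. For three switches it lies between $2.61^l$ and $l^73^l$. It is $k^{(1+o(1))l}$ as $k\to\infty$, and hence $l^{(1+o(1))l}$ for unrestricted sequences. The lower bounds apply to every algorithm that outputs weights, on binary problems where some aggregation has zero error. We also show that IWA with exact matrix inversion can misclassify nearly all target inputs although every model is accurate and one is perfect. For binary problems with a zero-error aggregation and $n\ge Bm$, the target sample size needed to exclude this is $k^{(1/2+o(1))l}$.

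## 1 Introduction

In *unsupervised domain adaptation*, a predictor for a target distribution has to be learned from labeled source data and unlabeled target data. Hyper-parameters cannot be validated on target labels, so one usually trains a sequence of models $f_1,\dots,f_l$ along a grid of parameter values. Dinu et al. (2023) propose to combine these models linearly instead of selecting one. Their importance weighted aggregation (IWA) satisfies, with probability $1-\delta$ and for large samples,

$$\mathcal R_q(\tilde f)-\mathcal R_q(f_q)\le 2\big(\mathcal R_q(f^*)-\mathcal R_q(f_q)\big)+C\,l^3\log\tfrac1\delta\,\big(n^{-1}+m^{-1}\big).\tag{1}$$

Here $\mathcal R_q$ is the squared target risk, $f_q$ is the regression function and $f^*$ is the optimal aggregation.

However, the factor $l^3$ is derived by assuming that the inverse Gram matrix and the computed weights are bounded independently of $l$. For the remaining cases, Dinu et al. suggest orthogonalizing the models, removing similar ones, or cutting off small eigenvalues. It is natural to ask whether these steps, or any others, make a bound like Eq. (1) valid for all sequences of classifiers.

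In this work, we answer this question in terms of a simple property of the sequence. Fix an input, move along the parameter grid, and count how often the predicted class changes. Our contributions, all for one-hot classifiers and a known density ratio, are the following:

- With at most two switches per input, no conditioning assumption is needed. A constrained variant of IWA attains leading factor one and remainder of order $Bl/n+l^3/(m+n/B)$. Both terms are optimal up to absolute constants.
- With three switches, every algorithm that outputs a linear aggregation needs exponentially many samples. Without a restriction on switches, the required number is $l^{(1+o(1))l}$. This remains true without any domain shift, and with any factor in place of the $2$ in Eq. (1).
- Adding accurate classifiers to a perfect one can drive the accuracy of IWA, with exact inversion, close to zero. For binary problems with a zero-error aggregation, we determine how long this can persist, up to the $o(1)$ in $k^{(1/2+o(1))l}$.

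## 2 Related Work

Without distribution shift and with a known input distribution, the optimal rate of linear aggregation is $l/n$ (Tsybakov, 2003). Lecué & Mendelson (2016) analyze empirical risk minimization for an unknown input distribution. Aggregation under covariate shift is treated by Gizewski et al. (2022) and Dinu et al. (2023), with constants that depend on the Gram matrix.

The closest lower bound is due to Shamir (2015). He shows that an algorithm returning a linear predictor pays for the squared norm of the optimal weights. Consequently, no distribution-free guarantee exists for such algorithms when the features are real-valued (Mourtada et al., 2021). We borrow his idea of an input that is too rare to be sampled. His example relies on a feature with arbitrarily small nonzero values, which a one-hot classifier does not have. For classifiers the sample complexity is finite, and we are not aware of an earlier superpolynomial lower bound. Non-linear predictors avoid the obstruction (Forster & Warmuth, 2002; Mourtada et al., 2021).

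Ill-conditioned $0/1$ matrices go back to Graham & Sloane (1984). Building on Håstad (1994), Alon & Vu (1997) prove that the largest absolute entry $\chi(d)$ of the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$ satisfies

$$\chi(d)=d^{(1/2+o(1))d}.\tag{2}$$

We use Eq. (2), and their idea of gluing such matrices together, only for large $k$. Our examples for $k\le3$ are explicit.

Counting oscillations along a parameter is a standard tool for parameter *selection* (Balcan et al., 2021), where the count enters the sample complexity logarithmically. Finally, our upper bound employs localization (Bartlett et al., 2005), the contraction inequality of Maurer (2016), and Jacobi's representation of least squares solutions (see Ben-Tal & Teboulle, 1990).

## 3 Aggregation of Classifier Sequences

**Notation and Setup.** Labels and model outputs are standard basis vectors $e_1,\dots,e_K$ of $\mathbb R^K$, with the Euclidean norm. We observe $n\ge1$ pairs $(x_t,y_t)$ from a source distribution $p$ and $m\ge0$ inputs $x'_t$ from the marginal $q_{\mathcal X}$ of a target distribution $q$, all independent. The models are fixed before the samples are drawn.

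Let $\Phi(x)$ be the $K\times l$ matrix with columns $f_1(x),\dots,f_l(x)$. For weights $c\in\mathbb R^l$ we write

$$f_c(x)=\Phi(x)c,\qquad \mathcal R_q(f_c)=\mathbb E_q\|f_c(x)-y\|^2,\qquad S_j(c)=c_1+\dots+c_j.$$

We denote by $f^*$ a minimizer of $\mathcal R_q$ among all $f_c$.

**Problem.** An *aggregation rule* is any possibly randomized algorithm that receives the models, the density ratio and both samples, and returns weights $\hat c$. We ask how small the excess risk $\mathcal R_q(f_{\hat c})-\mathcal R_q(f^*)$ can be made, uniformly over all problems.

**Main Assumptions.** As in Dinu et al. (2023), we assume (a) that $p(y|x)=q(y|x)$, and (b) that $\mathrm dq_{\mathcal X}=\beta\,\mathrm dp_{\mathcal X}$ for a known function $\beta:\mathcal X\to[0,B]$, where $B\ge1$.

We say that the sequence has *at most $k$ switches* if, for every $x$, there are at most $k$ indices $j$ with $f_j(x)\ne f_{j+1}(x)$. The case $k=l-1$ is no restriction.

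**Approach.** IWA returns $\tilde f=f_{\tilde c}$ with $\tilde c=\tilde G^{-1}\tilde g$, where

$$\tilde G=\frac1m\sum_{t=1}^m\Phi(x_t')^\top\Phi(x_t'),\qquad \tilde g=\frac1n\sum_{t=1}^n\beta(x_t)\Phi(x_t)^\top y_t .$$

If $\tilde G$ is singular, we use the pseudo-inverse $\tilde G^+$. For the upper bound we modify IWA in two ways. Both samples enter the Gram matrix, which gives the effective sample size $M=m+n/B$. In addition, the partial sums of the weights are bounded by

$$R=\begin{cases}3,&k=1,\\ 3l,&k=2,\\ l^2k^{l/2},&k\ge3.\end{cases}\tag{3}$$

> **Algorithm 1: IWA with bounded partial sums.**
>
> **Input:** A sequence with at most $k$ switches, the ratio $\beta$, and both samples.
>
> **Step 1.** Compute $\tilde g$ and
> $$\hat G=\frac1M\Big(\sum_{t=1}^m\Phi(x'_t)^\top\Phi(x'_t)+\sum_{t=1}^n\frac{\beta(x_t)}B\Phi(x_t)^\top\Phi(x_t)\Big).$$
>
> **Step 2.** Minimize $\hat Q(c)=c^\top\hat Gc-2c^\top\tilde g$ over $\mathcal F=\{c:\max_j|S_j(c)|\le R\}$.
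>
> **Return:** A minimizer $\hat c$.

## 4 Target Error Bounds for Linear Aggregation

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2>2.61$. Our bounds involve the following coefficients. The term $o(1)$ depends only on $k$ and tends to zero as $k\to\infty$.

| Switches | $\Lambda^-$ | $\Lambda^+$ |
|---|---|---|
| $k=1$ | $l$ | $l$ |
| $k=2$ | $l^3$ | $l^3$ |
| $3\le k<l$ | $\max\{\varphi^{2l},\,k^{(1-o(1))l}\}$ | $l^7k^l$ |

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that the following holds for all $1\le k<l$, $B\ge1$, $n\ge1$ and $m\ge0$.*

*(a) For every problem with at most $k$ switches and any number of classes, Algorithm 1 satisfies, with probability at least $3/4$,*

$$\mathcal R_q(f_{\hat c})-\mathcal R_q(f^*)\le C\Big(\frac{Bl}n+\frac{\Lambda^+}{m+n/B}\Big).$$

*(b) For every aggregation rule there is a binary problem with at most $k$ switches, a finite input space, an invertible target Gram matrix and $\mathcal R_q(f^*)=0$, on which, with probability at least $1/3$,*

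$$\mathcal R_q(f_{\hat c})\ge c_0\min\Big\{1,\ \frac{Bl}n+\frac{\Lambda^-}{m+n/B}\Big\}.$$

*If $B=1$, this problem has $p=q$.*

We first discuss what the theorem says about Eq. (1). The weights $c=0$ have risk one, so Theorem 1 determines the minimax rate up to absolute constants for $k\le2$. For two switches, the exponent $3$ is exactly right, although it arises here for a different reason than in Eq. (1).

For three or more switches, no polynomial in $l$ is possible. Enlarging the factor $2$ does not help, since it multiplies zero in part (b). Requiring the sample sizes to exceed some function of $l$ and $B$ does not help either, since part (b) holds for all $n$ and $m$. Orthogonalization, removal of models and eigenvalue cut-offs all produce weights and are therefore covered. There is no contradiction with Theorem 1 of Dinu et al., whose constants may depend on the problem.

The term involving $\Lambda^\pm$ is the price of returning a *linear* aggregation. For two classes, one can draw labeled target examples from the source sample by rejection sampling and apply the predictor of Forster & Warmuth (2002) to each coordinate. This non-linear method has expected excess risk $O(Bl/n)$.

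We now outline the proof, which is given in Appendix A. Call $a\in\{0,1\}^d$ *$k$-admissible* if the sequence $a_1,\dots,a_d,0$ changes its value at most $k$ times. Define

$$\Gamma_k(d)=\max\ z^\top A^{-1}\mathbf 1,$$

where $z$ is $k$-admissible and $A$ is an invertible $d\times d$ matrix with $k$-admissible rows. This quantity measures how large an aggregation can be at one input if it equals one at $d$ other inputs. The next lemma is proved in Appendix B. In it, $F_0=0,F_1=1,\dots$ are the Fibonacci numbers.

**Lemma 1.** *We have $\Gamma_2(d)\ge d$ for $d\ge1$, and $\Gamma_3(d)\ge1+F_{d-1}$ for $d\ge2$. As $k\to\infty$, we have $\Gamma_k(d)\ge k^{(1/2-o(1))d}$ uniformly in $d\ge k-1$.*

In the lower bound, frequent inputs force one partial sum of the weights to have size at least of order $\Gamma_k(d)/k$. Each of $r$ further partial sums has to equal either zero or this large value. Which case holds is revealed only by an input of probability about $1/M$. Guessing therefore costs about $r\,\Gamma_k(d)^2/(k^2M)$. For $k=2$, the choice $d\approx r\approx l/2$ gives $l^3/M$. The upper bound rests on the converse fact that some optimal aggregation always lies in $\mathcal F$.

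## 5 Classification Accuracy of IWA

Dinu et al. evaluate IWA by the accuracy of the class with the largest aggregated score, and they report stability when models are added. A large squared error on rare inputs is harmless for accuracy, so Theorem 1 does not address this criterion. However, the same matrices allow one rare input to corrupt the prediction of IWA on nearly all others.

**Theorem 2.** *Consider two classes, and let $1\le k<l$.*

*(a) Let $p,q$ satisfy the main assumptions, with deterministic labels and non-atomic $q_{\mathcal X}$. Let $\gamma,\delta\in(0,1/2)$, and suppose that*

$$\frac{2l}\gamma\log\frac{4l}\delta\le m\le\frac{\delta}{40}\big(\Gamma_k(l-1)-1\big),\qquad n\ge\frac{64Bm}{\delta^2}.$$

*Then there are $l$ classifiers with at most $k$ switches, all with target accuracy at least $1-\gamma$ and one with accuracy $1$, such that the following holds. With probability at least $1-\delta$, the matrix $\tilde G$ is invertible and the target accuracy of IWA is at most $\gamma$.*

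*(b) Consider any problem with at most $k$ switches and $\mathcal R_q(f^*)=0$. Let $m\ge1$ and $n\ge Bm$. With probability at least $3/4$, the target classification error of IWA is at most*

$$C\Big(\sqrt{\frac lm}+\frac{l^2R}m\Big),$$

*where $C$ is an absolute constant and $R$ is given by Eq. (3).*

The proof is in Appendix C. Consider the target sample size beyond which IWA has a fixed small error, with probability $3/4$, on all problems in part (b). It is polynomial in $l$ for $k\le2$. By Lemma 1, it is exponential for $k=3$, and it is $k^{(1/2+o(1))l}$ as $k\to\infty$.

**Illustrative example.** Take $p=q$ and $n=m=4000$, the sample sizes used by Dinu et al. for Amazon Reviews. Appendix C gives $23$ classifiers with three switches, each at least $95\%$ accurate and one perfect. With probability above $1/5$, IWA then has accuracy at most $5\%$. It is wrong on every input on which all $23$ models are right.

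Theorem 2 concerns IWA as it is stated and analyzed by Dinu et al. Their experiments additionally discard small eigenvalues. That variant is subject to Theorem 1(b), but we do not claim Theorem 2(a) for it.

## 6 Conclusion and Future Work

For one-hot classifiers and a known density ratio, linear aggregation has polynomial worst-case sample complexity exactly when predictions are restricted to at most two switches. In that range we obtain the optimal rates. For fixed $k\ge3$ we do not determine the base of the exponential growth, which lies between $\varphi^2$ and $3$ for $k=3$. We also leave open the optimal dependence on the confidence level and the effect of estimating the density ratio.

## A Notation and Proof of Main Result

**Summary of Notation.**

- $G=\mathbb E_q[\Phi^\top\Phi]$ is the target Gram matrix, and $g=\mathbb E_q[\Phi^\top y]=\mathbb E\tilde g$.
- $\|v\|_H^2=v^\top Hv$ for a positive semi-definite matrix $H$.
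- Any optimal weight vector $c^*$ satisfies $Gc^*=g$ and $\mathcal R_q(f_c)-\mathcal R_q(f^*)=\|c-c^*\|_G^2$.
- $\mathbf 1_{[i,j]}$ is the indicator vector of the positions $i,\dots,j$.

We repeatedly use summation by parts:

$$\langle a,c\rangle=\sum_{j<l}(a_j-a_{j+1})S_j(c)+a_lS_l(c).\tag{4}$$

### The size of optimal weights

**Lemma 2.** *Let the sequence have at most $k$ switches, and let $(x,s)$ be a random pair with $s\in\mathbb R^K$ and $\|s\|\le1$. Then $c\mapsto\mathbb E\|f_c(x)-s\|^2$ has a global minimizer in $\mathcal F$.*

*Proof.* Let $c^\circ$ be any minimizer. Since $f_{c^\circ}$ is an orthogonal projection of $s$, we have $\mathbb E\|f_{c^\circ}(x)\|^2\le1$. For every $x$, the coordinates of $f_{c^\circ}(x)$ sum to $S_l(c^\circ)$, and at most $k+1$ of them are nonzero. Hence $|S_l(c^\circ)|\le\sqrt{k+1}\le R$.

Fix $S_l$ at this value and minimize over $S=(S_1,\dots,S_{l-1})$. Group the terms of the objective by the finitely many values of $\Phi(x)$ and by the coordinate. By Eq. (4), the objective equals, up to an additive constant,

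$$\sum_i\omega_i\big(\langle h_i,S\rangle-t_i\big)^2,\qquad \omega_i>0,\qquad |t_i|\le\tau:=1+\sqrt{k+1}.$$

Each $h_i$ has at most $k$ nonzero entries. These equal $\pm1$ and alternate in sign.

In the matrix with rows $h_i$, keep a maximal linearly independent set of columns, and set the variables of the other columns to zero. This does not change the minimum. If no column remains, we are done. Otherwise, call the remaining matrix $H$. Cramer's rule for the normal equations and the Cauchy–Binet formula give the minimizer

$$\frac{\sum_I\omega_I(\det H_I)^2\,H_I^{-1}t_I}{\sum_I\omega_I(\det H_I)^2},\qquad\omega_I=\prod_{i\in I}\omega_i .$$

Here $I$ ranges over the sets of rows for which $H_I$ is square and invertible. The minimizer is thus a convex combination of the vectors $H_I^{-1}t_I$, and it suffices to bound their entries.

- If $k=1$, then $H_I$ is a signed permutation matrix. This gives the bound $\tau\le3$.
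- If $k=2$, each row has at most one entry $+1$ and at most one entry $-1$. Such a matrix is totally unimodular, so $H_I^{-1}$ has entries in $\{0,\pm1\}$. This gives $\tau l\le3l$.
- If $k\ge3$, Hadamard's inequality bounds every cofactor by $k^{l/2}$, while $|\det H_I|\ge1$. This gives $\tau lk^{l/2}\le l^2k^{l/2}$. ∎

### Proof of Theorem 1(a)

By Lemma 2 we may take $c^*\in\mathcal F$. At any input, the sequence consists of at most $k+1$ runs of equal predictions. The total weight of a run is a difference of two partial sums. Therefore

$$\|f_c(x)\|\le V:=2(k+1)R\qquad\text{for all }c\in\mathcal F\text{ and all }x.$$

List the $m+n$ inputs as $\bar x_t$. Give weight $w_t=1$ to target inputs and weight $w_t=\beta(\bar x_t)/B$ to source inputs. Then $0\le w_t\le1$, and $\mathbb E\sum_tw_t\psi(\bar x_t)=M\,\mathbb E_q\psi$ for every bounded $\psi$. In particular, $\mathbb E\hat G=G$.

Put $h(x)=\operatorname{tr}(\Phi(x)G^+\Phi(x)^\top)$. Then

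$$\mathbb E_qh\le l,\qquad \|\Phi(x)^\top v\|_{G^+}^2\le h(x)\|v\|^2 .$$

Almost surely, whenever $w_t>0$, the value $\Phi(\bar x_t)$ has positive target probability, so its rows lie in the range of $G$. We may therefore apply $\langle\Delta,v\rangle\le\|\Delta\|_G\|v\|_{G^+}$ to all vectors $v$ that occur below.

**Localization.** For $\rho>0$, let $D=\{\Delta: c^*+\Delta\in\mathcal F,\ \|\Delta\|_G\le\rho\}$ and

$$Z=\sup_{\Delta\in D}\Big[\Delta^\top(G-\hat G)\Delta+2\Delta^\top(\tilde g-\hat Gc^*)\Big]\ge0 .$$

The bracket equals $\|\Delta\|_G^2-\hat Q(c^*+\Delta)+\hat Q(c^*)$. Suppose that $\|\hat c-c^*\|_G>\rho$. By convexity, the segment from $c^*$ to $\hat c$ contains a point $c^*+\Delta$ with $\|\Delta\|_G=\rho$ and $\hat Q(c^*+\Delta)\le\hat Q(c^*)$. Then $Z\ge\rho^2$. Markov's inequality gives

$$\mathbb P\big(\|\hat c-c^*\|_G>\rho\big)\le\mathbb EZ/\rho^2.\tag{5}$$

**The linear term.** Bounding the variances of independent summands by their second moments yields

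$$\mathbb E\|\tilde g-g\|_{G^+}^2\le\frac{\mathbb E_p[\beta^2h]}n\le\frac{Bl}n,\qquad \mathbb E\|\hat Gc^*-g\|_{G^+}^2\le\frac{V^2}{M^2}\sum_t\mathbb E[w_t^2h(\bar x_t)]\le\frac{lV^2}M .$$

Hence the linear term contributes at most $2\rho\big(\sqrt{Bl/n}+V\sqrt{l/M}\big)$ to $\mathbb EZ$.

**The quadratic term.** We use the following inequality of Maurer (2016). Let $\psi_t$ be real functions and $\phi_t$ be $\mathbb R^K$-valued functions on a countable set, with $|\psi_t(\Delta)-\psi_t(\Delta')|\le\|\phi_t(\Delta)-\phi_t(\Delta')\|$. Then

$$\mathbb E\sup_\Delta\sum_t\epsilon_t\psi_t(\Delta)\le\sqrt2\,\mathbb E\sup_\Delta\sum_t\langle\boldsymbol\epsilon_t,\phi_t(\Delta)\rangle,$$

where the $\epsilon_t$ and the coordinates of the $\boldsymbol\epsilon_t$ are independent uniform signs. By continuity, it applies on $D$.

On $D$ we have $\|\Phi(x)\Delta\|\le2V$. We can therefore take $\psi_t(\Delta)=w_t\|\Phi(\bar x_t)\Delta\|^2$ and $\phi_t(\Delta)=4Vw_t\Phi(\bar x_t)\Delta$. Together with symmetrization, this gives

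$$\mathbb E\sup_{\Delta\in D}\Delta^\top(G-\hat G)\Delta\le\frac{8\sqrt2\,V\rho}M\,\mathbb E\Big\|\sum_tw_t\Phi(\bar x_t)^\top\boldsymbol\epsilon_t\Big\|_{G^+}\le8\sqrt2\,V\rho\sqrt{\frac lM}.$$

In the last step, the second moment of the norm equals $\sum_t\mathbb E[w_t^2h(\bar x_t)]\le Ml$.

**Conclusion.** We have shown that $\mathbb EZ\le\rho\big(14V\sqrt{l/M}+2\sqrt{Bl/n}\big)$. Let $\rho$ be four times the expression in parentheses. By Eq. (5), with probability at least $3/4$ the excess risk is at most $\rho^2=O(Bl/n+lV^2/M)$. By Eq. (3) and $k+1\le l$, we have $lV^2=O(\Lambda^+)$. ∎

### Towards the lower bound

**Lemma 3.** *Let $\theta$ be uniform on $\{0,1\}^r$, and let the data determine a set of "unseen" indices. Suppose that each index is unseen with probability at least $0.9$, and that flipping $\theta_i$ does not change the likelihood of data in which $i$ is unseen. Then every $\hat\theta\in\{0,1\}^r$ computed from the data and independent randomness agrees with $\theta$ in at least $r/8$ positions with probability at least $1/3$.*

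*Proof.* Given the data and the randomness, each unseen $\theta_i$ is uniform. The number $N\le r$ of agreements therefore has mean at least $0.45r$. Hence $\mathbb P(N\ge r/8)\ge(0.45-0.125)/0.875>1/3$. ∎

### Proof of Theorem 1(b)

We describe an input by its *pattern* $a\in\{0,1\}^l$, where $a_i=1$ means that $f_i$ predicts $e_1$. We describe the label $(t,1-t)$ by $t\in\{0,1\}$. At such an input,

$$f_c=\big(\langle a,c\rangle,\ S_l(c)-\langle a,c\rangle\big).$$

The loss is at least $(\langle a,c\rangle-t)^2$. It vanishes if $\langle a,c\rangle=t$ and $S_l(c)=1$.

We specify two families of target distributions indexed by $\theta\in\{0,1\}^r$. In both, we add an input $x_\infty$ with pattern $0$, label $0$ and target mass zero, and we set

$$p_{\mathcal X}=q_{\mathcal X}/B+(1-1/B)\,\delta_{x_\infty}.$$

We take $\beta=0$ at $x_\infty$ and $\beta=B$ elsewhere. The input space, the models and $\beta$ will not depend on $\theta$. It suffices to prove the bounds for uniform $\theta$, since they then hold for some fixed $\theta$.

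**The term $Bl/n$.** Let $r=l-1$ and $\eta=\min\{1/(2r),B/(10n)\}$. For $i\le r$, the input $z_i$ has pattern $\mathbf 1_{[1,i]}$, label $\theta_i$ and target mass $\eta$. The remaining mass lies on an input with pattern $0$ and label $0$.

There is at most one switch. The weights with $S_i=\theta_i$ for $i\le r$ and $S_l=1$ have risk zero. They are the only such weights, so $G$ is invertible.

Call $i$ unseen if $z_i$ is not in the source sample. This has probability at least $1-n\eta/B\ge0.9$. Choose $\hat\theta_i\in\{0,1\}$ with $|S_i(\hat c)-\hat\theta_i|\ge1/2$. By Lemma 3, with probability at least $1/3$,

$$\mathcal R_q(f_{\hat c})\ge\frac{r\eta}{32}=\frac1{32}\min\Big\{\frac12,\frac{B(l-1)}{10n}\Big\}.\tag{6}$$

Since $l/M\le Bl/n$, this settles the case $k=1$.

**The term $\Lambda^-/M$.** Let $k\ge2$ and write $l=d+r+1$ with $d,r\ge1$. Let $A,z$ attain $\Gamma_k(d)$. The vector $z$ is a signed sum of at most $k$ vectors $\mathbf 1_{[1,j]}$. Hence there is $j\le d$ such that $u^\top=\mathbf 1_{[1,j]}^\top A^{-1}$ satisfies

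$$U:=\|u\|_1\ge\Gamma_k(d)/k.$$

Also $U\ge1$, because $u^\top A$ has an entry equal to one. Choose $t\in\{0,1\}^d$ with $|\langle u,t\rangle|\ge U/2$, by taking the indicator of either the positive or the negative entries of $u$.

Let $\eta=\min\{1/(2r),1/(10M)\}$. There are two kinds of inputs.

- *Frequent inputs.* For $i\le d$, one input has the $i$-th row of $A$, padded with zeros, as its pattern. Its label is $t_i$, and its target mass is
$$(1-r\eta)\Big(\frac{|u_i|}{2U}+\frac1{2d}\Big)\ge\frac{|u_i|}{4U}.$$
- *Rare inputs.* For $i\le r$, the inputs $z_{i,0}$ and $z_{i,1}$ have patterns $\mathbf 1_{[1,d+i]}$ and $\mathbf 1_{[j+1,d+i]}$. Both have label $0$. The input $z_{i,\theta_i}$ has target mass $\eta$, and the other has mass zero.

All patterns have at most $k$ switches. The risk vanishes exactly when

$$(c_1,\dots,c_d)^\top=A^{-1}t,\qquad S_{d+i}=\theta_iS_j\quad(i\le r),\qquad S_l=1.$$

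These equations have a unique solution. So $\mathcal R_q(f^*)=0$ and $G$ is invertible.

Consider the output $\hat c$, and put $s=A(\hat c_1,\dots,\hat c_d)^\top$. Then $\langle u,s\rangle=S_j(\hat c)$. If $|S_j(\hat c)|\le U/4$, Jensen's inequality shows that the frequent inputs contribute a risk of at least

$$\frac14\sum_{i\le d}\frac{|u_i|}U(s_i-t_i)^2\ge\frac14\Big(\frac{\langle u,s-t\rangle}U\Big)^2\ge\frac1{64}.$$

The values of $\langle a,\hat c\rangle$ at $z_{i,0}$ and $z_{i,1}$ differ by $S_j(\hat c)$. Let $\hat\theta_i$ index the value of larger modulus. If $|S_j(\hat c)|>U/4$, every $i$ with $\hat\theta_i=\theta_i$ contributes a risk of at least $\eta U^2/64$.

Call $i$ unseen if neither sample contains $z_{i,0}$ or $z_{i,1}$. This has probability at least $1-\eta(m+n/B)\ge0.9$. By Lemma 3 and $U\ge1$, with probability at least $1/3$,

$$\mathcal R_q(f_{\hat c})\ge\min\Big\{\frac1{64},\frac{r\eta U^2}{512}\Big\}\ge\frac1{5120}\min\Big\{1,\frac{r\,\Gamma_k(d)^2}{k^2M}\Big\}.\tag{7}$$

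It remains to apply Lemma 1.

- For $k=2$, take $d=\lfloor(l-1)/2\rfloor\le r$. Then $r\,\Gamma_2(d)^2\ge d^3$, which is of order $l^3$.
- For $k=3$, take $d=l-2$ and $r=1$. Then $\Gamma_3(d)^2$ is at least a constant times $\varphi^{2l}$. The same problems are allowed for every larger $k$.
- For large $k$, the same choice gives $\Gamma_k(l-2)^2/k^2\ge k^{(1-o(1))l}$, since $l>k$.

Using the family with the largest of the bounds from Eq. (6) and Eq. (7) proves the claim. ∎

## B Construction of Classifier Sequences

This appendix proves Lemma 1.

**Two switches.** Take $A=I$ and $z=\mathbf 1$.

**Three switches.** Visit the positions $1,\dots,d$ in an inward spiral,

$$\pi(1)=1,\quad\pi(2)=d,\quad\pi(3)=2,\quad\pi(4)=d-1,\quad\dots$$

For $t\ge3$, the position $\pi(t)$ lies strictly between $\pi(t-2)$ and $\pi(t-1)$. Let $\mu_t<\nu_t$ be these two positions in increasing order. Define the rows of $A$ by

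$$a^1=\mathbf 1_{[1,1]},\qquad a^2=\mathbf 1_{[2,d]},\qquad a^t=\mathbf 1_{[1,\mu_t]}+\mathbf 1_{[\pi(t)+1,\nu_t]}\quad(3\le t\le d).$$

All of them are $3$-admissible. In the coordinates $v_t=S_{\pi(t)}(c)$ we have

$$\langle a^1,c\rangle=v_1,\qquad\langle a^2,c\rangle=v_2-v_1,\qquad\langle a^t,c\rangle=v_{t-2}+v_{t-1}-v_t .$$

This system is triangular with diagonal entries $\pm1$, so $A$ is invertible. By induction, the solution of $Ac=\mathbf 1$ has $v_t=1+F_{t-1}$. The choice $z=\mathbf 1_{[1,\pi(d)]}$ gives $z^\top A^{-1}\mathbf 1=1+F_{d-1}$.

**Many switches.** Let $k$ be large, $d\ge k-1$ and $b=\lfloor k/2\rfloor-3$. Split $d$ into $T=\lceil d/b\rceil$ nearly equal parts $b_1,\dots,b_T$. Each lies between $\lfloor b/2\rfloor$ and $b$. For each $t$, choose an invertible $0/1$ matrix $A_t$ of order $b_t$ and indices $i_t,j_t$ with $|(A_t^{-1})_{j_ti_t}|=\chi(b_t)$.

Form the block-diagonal matrix with blocks $A_1,\dots,A_T$. For every $t\ge2$, insert one more entry $1$, in row $i_t$ of block $t$ and column $j_{t-1}$ of block $t-1$. The resulting matrix $A'$ is block triangular and hence invertible. Each row is supported on one block and at most one other position, so it is $(b+3)$-admissible.

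Solve $A'c=e_{i_1}$ block by block. Coordinate $j_t$ of block $t$ has modulus $\chi(b_1)\cdots\chi(b_t)$. Thus some row of $(A')^{-1}$, say row $j$, has an entry of modulus

$$W=\prod_t\chi(b_t)\ge k^{(1/2-o(1))d}.$$

Here we used Eq. (2) and $b_t\ge k/5$.

Let $a^0=0$, and let $a^1,\dots,a^d$ be the rows of $A'$. These points form an affine basis of $\mathbb R^d$. The affine coordinates $v_0,\dots,v_d$ of the unit vector $e_j$ sum to one, and one of them has modulus $W$. Hence $v_i\le-(W-1)/d$ for some $i$.

Now reflect, by $\xi\mapsto1-\xi$, every coordinate in which $a^i$ equals one. This affine bijection preserves $\{0,1\}^d$ and sends $a^i$ to zero. Let the rows of $A$ be the images of the other $d$ basis points, and let $z$ be the image of $e_j$. Then $A$ is invertible. Each image is the sum modulo two of two $\lfloor k/2\rfloor$-admissible vectors, so it is $k$-admissible. Affine coordinates are preserved, and therefore

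$$z^\top A^{-1}\mathbf 1=1-v_i\ge W/d\ge k^{(1/2-o(1))d}.\qquad∎$$

## C Proof of Theorem 2

In both parts, the label is a function $y(x)$ of the input, $q_{\mathcal X}$-almost surely. Put $\sigma_i(x)=1$ if $f_i(x)=y(x)$, and $\sigma_i(x)=-1$ otherwise. For two classes,

$$\langle f_i,f_j\rangle=\frac{1+\sigma_i\sigma_j}2,\qquad\langle y,f_i\rangle=\frac{1+\sigma_i}2.\tag{8}$$

### Proof of part (a)

Let $d=l-1$. Let $A$, with rows $a^1,\dots,a^d$, and $z$ attain $\Gamma=\Gamma_k(d)$, and put $a^0=0$. Since $q_{\mathcal X}$ is non-atomic, we can partition $\mathcal X$ into the following cells:

- a cell $X_0$ of target mass $1-\gamma$;
- a cell $X_*$ of target mass $\eta=\delta/(4m)\le\gamma/2$;
- cells $X_1,\dots,X_d$ of equal target mass, which is at least $\gamma/(2l)$.

Define the classifiers by prescribing where they are correct:

$$\sigma(x)=\sigma^i:=(\mathbf 1-2a^i,\,1)\ \text{ on }X_i,\qquad\sigma(x)=\sigma^*:=(\mathbf 1-2z,\,1)\ \text{ on }X_*.$$

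There are at most $k$ switches. All models are correct on $X_0$, and $f_l$ is correct everywhere.

The vectors $\sigma^0,\dots,\sigma^d$ form a basis of $\mathbb R^l$. In this basis, $\sigma^*$ has the coefficients $z^\top A^{-1}$ on $\sigma^1,\dots,\sigma^d$. Its coefficient on $\sigma^0=\mathbf 1$ is therefore $1-\Gamma$.

Let $\tilde q_i$ be the fraction of target inputs in $X_i$. Let $\tilde p_i=\frac1n\sum_t\beta(x_t)\mathbf 1[x_t\in X_i]$, define $\tilde p_*$ likewise, and let $P=\frac1n\sum_t\beta(x_t)$. Each of the following events fails with probability at most $\delta/4$.

1. No target input lies in $X_*$. The failure probability is at most $m\eta$.
2. Each of $X_1,\dots,X_d$ contains a target input. The failure probability is at most $le^{-m\gamma/(2l)}$.
3. $P\le2$. By Chebyshev's inequality, the failure probability is at most $B/n$.
4. $\tilde p_*\ge\eta/2$. The mean of $\tilde p_*$ is $\eta$ and its variance is at most $B\eta/n$, so the failure probability is at most $4B/(n\eta)$.

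Suppose that all four events occur. By Eq. (8),

$$2\tilde G=\sigma^0(\sigma^0)^\top+\sum_{i=0}^d\tilde q_i\,\sigma^i(\sigma^i)^\top,\qquad 2\tilde g=P\sigma^0+\sum_{i=0}^d\tilde p_i\,\sigma^i+\tilde p_*\sigma^*.$$

In particular, $\tilde G$ is positive definite. Comparing the coefficients of $\sigma^0$ in $\tilde G\tilde c=\tilde g$ gives

$$(1+\tilde q_0)\,S_l(\tilde c)=P+\tilde p_0-\tilde p_*(\Gamma-1).\tag{9}$$

The right-hand side is at most $4-\delta(\Gamma-1)/(8m)\le-1$. On $X_0$ we have $\tilde f(x)=S_l(\tilde c)\,y(x)$. The correct class thus has a negative score, while the other class has score zero. So IWA misclassifies all of $X_0$. ∎

**The illustrative example.** Take $p=q$, $n=m=4000$, $\gamma=0.05$ and $\eta=1/4000$. Use the spiral from Appendix B with $d=22$, for which $z^\top A^{-1}\mathbf 1-1=F_{21}=10946$.

Events 1 and 2 hold together with probability at least $(1-\eta)^{4000}-22e^{-9}>0.36$. Independently, the source sample meets $X_*$ with probability at least $1-e^{-1}>0.63$. Here $P=1$, so on these events the right-hand side of Eq. (9) is at most $2-10946/4000<0$. Finally, $0.36\cdot0.63>1/5$.

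### Proof of part (b)

Let $y'_t=f_{c^*}(x'_t)$ be the unobserved target labels. Put

$$\xi=\tilde g-\frac1m\sum_t\Phi(x'_t)^\top y'_t=\tilde g-\tilde Gc^*.$$

The rows of $\Phi(x_t')$ lie in the range of $\tilde G$, so $\tilde f(x'_t)-y'_t=\Phi(x'_t)\tilde G^+\xi$. Choose unit vectors $s_t$ in the directions of these residuals. Then

$$\frac1m\sum_t\|\tilde f(x'_t)-y'_t\|=\langle w,\xi\rangle,\qquad w=\tilde G^+\frac1m\sum_t\Phi(x'_t)^\top s_t.\tag{10}$$

The vector $w$ is the least squares solution of minimal Euclidean norm for the data $(x'_t,s_t)$. Hence $\|w\|_{\tilde G}\le1$. By Lemma 2, applied to the empirical distribution, some least squares solution has all entries at most $2R$ in modulus. Hence $\|w\|^2\le4lR^2$.

Let $\lambda=48l^2/m$, $G_\lambda=G+\lambda I$ and $h_\lambda(x)=\operatorname{tr}(\Phi(x)G_\lambda^{-1}\Phi(x)^\top)$. Then $h_\lambda\le l/\lambda$ and $\mathbb E_qh_\lambda\le l$. Bounding variances by second moments, and writing $\|\cdot\|_F$ for the Frobenius norm, we obtain

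$$\mathbb E\big\|G_\lambda^{-1/2}(\tilde G-G)G_\lambda^{-1/2}\big\|_F^2\le\frac{\mathbb E_qh_\lambda^2}m\le\frac1{48},\qquad\mathbb E\|\xi\|^2_{G_\lambda^{-1}}\le\frac{Bl}n+\frac lm\le\frac{2l}m.$$

By Markov's inequality, with probability at least $5/6$ the Frobenius norm is at most $1/2$ and $\|\xi\|^2_{G_\lambda^{-1}}\le24l/m$. The first bound implies $G_\lambda\preceq2(\tilde G+\lambda I)$. Consequently,

$$\langle w,\xi\rangle^2\le\|w\|^2_{G_\lambda}\|\xi\|^2_{G_\lambda^{-1}}\le\frac{48l}m\Big(1+\frac{192\,l^3R^2}m\Big).$$

A misclassification or a tie at $x'_t$ implies $\|\tilde f(x'_t)-y'_t\|\ge1/\sqrt2$. By Eq. (10), the fraction of such target inputs is $O(\sqrt{l/m}+l^2R/m)$.

The inputs at which $f_c$ misclassifies or ties form the set $\{x:\langle\sigma(x),c\rangle\le0\}$. These sets have VC dimension at most $l$. For such a class, the expected largest deviation between empirical and true probabilities is $O(\sqrt{l/m})$ (Vershynin, 2018, Section 8.3). One more application of Markov's inequality, with failure probability $1/12$, completes the proof. ∎
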